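# FedHM Revisited: A Short Convergence Proof via the Common Low-rank Core

Claude

*Autonomous unpublished manuscript*

## Abstract

FedHM trains one network on clients of unequal capacity by sending each client a truncated factorization of the weights. Yao et al. state a convergence bound for this method. This paper gives a short, self-contained proof of that bound. We follow only the part of the model that all clients share. On this part, a communication round is a single inexact gradient step, and aggregation and truncation together cost one quadratic remainder. The proof needs no variance calculation, no independence between clients, and no restriction on the learning rate. It also avoids an invalid step in the original argument. The explicit form of the original bound needs one constant enlarged, and we prove it with that correction.

## 1 Introduction

In federated learning (FL), clients train on private data and a server combines their models [1]. FedHM, introduced by Yao et al. [2], lets the clients train models of different sizes. The server truncates the singular value decomposition (SVD) of each factorized layer to a rank that the client can afford. The clients train the factors, and the server averages their products.

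The convergence proof in [2] adapts the analysis of parallel restarted SGD [3]. It follows the average of the client models through every local step and treats communication steps as a separate case. Three lemmas and an intermediate theorem reduce the problem to the jump of this average at each communication. The jump is then split into an aggregation error and a truncation error.

This last stage has a gap. It uses $f(a)-f(b)\le L_f\|a-b\|^2$ for an $L_f$-Lipschitz function $f$. If the square is removed, the same estimates give square roots of the claimed error terms, and a drift term that no longer shrinks with the learning rate.

Our key idea is to follow a different point. Truncated SVDs are nested, so all clients receive the same leading columns, which we call the *core*. At a model supported on these columns, the other columns affect the weights only to second order. The server's average therefore lies within a quadratic remainder of a model supported on the core columns. The next core is a best approximation of that rank, so it is at least as close.

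The contributions are the following. (1) We prove the main theorem of [2] from two short lemmas, using only elementary inequalities and the Eckart–Young theorem. (2) We recover the explicit bound of [2, Theorem 3] with a larger value of $L_f$, and show by an example that it can fail as printed. (3) As a by-product, we show that a suitable learning rate removes the error floor.

## 2 Federated Learning with Heterogeneous Ranks

We study the method analyzed in [2, Algorithm 2]. It has $P$ clients with fixed ranks, full participation, uniform averaging, and local SGD. We write $\operatorname{avg}_p$ for $\frac1P\sum_{p=1}^P$. Unmarked norms are Euclidean or Frobenius norms.

### 2.1 Factorized Models

The loss of a network $w=(W^1,\dots,W^L)$ is
$$f(w)=\operatorname{avg}_p f_p(w),\qquad f_p(w)=\mathbb E_{\zeta\sim\mathcal D_p}F_p(w;\zeta).$$
A factorized model $h$ keeps the first $\rho$ layers as they are. It stores each of the other $K=L-\rho$ layers as a pair $(U^\ell,V^\ell)$. Multiplying out, $W^\ell=U^\ell(V^\ell)^\top$, gives a network $w(h)$. Put $g_p(h)=f_p(w(h))$ and $g=\operatorname{avg}_p g_p$.

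Client $p$ uses rank $r(p,\ell)$ in layer $\ell$. We pad the factors of an $m\times n$ layer with zero columns to width $\min\{m,n\}$, so that all models lie in one space. A column that vanishes in both factors has zero gradient. Padding therefore changes neither the algorithm nor the gradient norms.

### 2.2 Local Training and Aggregation

Starting from a fixed network $w_0$, each round $t=0,\dots,T-1$ has three stages. We omit the index $t$ from local quantities.

**Factorization.** For each factorized layer, the server computes one thin SVD $W_t^\ell=A\Sigma B^\top$. Let $S_p$ be $\sqrt\Sigma$ with all but its $r(p,\ell)$ leading entries set to zero. Client $p$ receives the model $h_{p,0}$ made of the pairs $(AS_p,BS_p)$ and the first $\rho$ layers of $w_t$.

**Local Training.** For $j=0,\dots,E-1$, client $p$ sets
$$h_{p,j+1}=h_{p,j}-\eta\,G_{p,j},$$
where $G_{p,j}$ is the gradient of $h\mapsto F_p(w(h);\zeta)$ at $h_{p,j}$ for a fresh sample $\zeta$.

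**Aggregation.** The server sets $w_{t+1}=\operatorname{avg}_p w(h_{p,E})$.

The averaged iterates of [2] are $\hat h_{tE+j}=\operatorname{avg}_p h_{p,j}$ for $0\le j<E$. The quantity to be bounded is
$$\mathcal G=\frac1{TE}\sum_{i=0}^{TE-1}\mathbb E\|\nabla g(\hat h_i)\|^2 .$$

## 3 Theoretical Analysis

### 3.1 Convergence Guarantee

The hypotheses are those of [2], and Appendix A.2 states them formally. The losses are smooth and $f\ge f_{\rm low}$. The stochastic gradients are unbiased, with second moment at most $\kappa_g$. The factors stay bounded, and the truncation errors are at most $\kappa_\sigma$.

**Theorem 1** (Order form; [2, Theorem 1]). *Under Assumptions 1–3, for every $\eta>0$,*
$$\mathcal G\le\mathcal O\!\left(\frac{f(w_0)-f_{\rm low}}{TE\eta}+\kappa_g\max\{E\eta,E^2\eta^2\}+\kappa_\sigma\Big(1+\frac1{E\eta}\Big)\right).$$
*The hidden constant depends only on $K$ and the Lipschitz constants $L_f$, $L_{\nabla f}$ and $L_{\nabla g}$.*

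The bound in [2] has one more term, $\kappa_g\eta/P$, which the second term above dominates. Theorem 2 in Appendix A gives explicit constants.

### 3.2 Comparison of the Proofs

| | Proof in [2] | This proof |
|---|---|---|
| Point followed | Average of the client models | Common core |
| Descent inequality | At every local step, in two cases | Once per round |
| Gradient noise | Variance lemma, using independence of clients | Included in the drift |
| Aggregation and truncation | Two errors, estimated separately | One quadratic remainder |
| Learning rate | $\eta\le1/L_{\nabla g}$ | Arbitrary |
| Intermediate results | Three lemmas and a theorem | Two lemmas |

## 4 Related Work

**Local SGD.** Bounding client drift by the second moment of the gradients is standard [3, 4], and the last step of Lemma 1 is that argument. Treating a whole round as one perturbed gradient step is also standard; see Karimireddy et al. [5]. In those analyses, all clients start a round at the same point. Here the core takes the place of that point. Zero padding is taken from [2].

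**Low-rank Optimization.** Truncated SVD is commonly used to return to a set of low-rank matrices after a step [6, 7]. The factor-two triangle inequality in Lemma 2 is a familiar device from that area. The closest geometric observation in FL is due to Wang et al. [8, Theorem 3.1]. They show that a local update from a truncated SVD leaves the tangent space only to second order. Their convergence theorem concerns a different algorithm and assumes a positive lower bound on the retained singular values.

**Federated Low-rank Training.** FedLMT [9] obtains guarantees by giving all clients the same low-rank model. FedHL [10] changes the aggregation rule to remove truncation bias, and FedPA-LoRA [11] keeps the local factors between rounds. Wu et al. [12] study *rank collapse*, the decay of the components beyond the smallest client rank. Proposition 1 below rests on a version of this effect. We know of no earlier proof of Theorem 1 through the core.

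## 5 Conclusion and Limitations

Seen from its core, FedHM is inexact gradient descent, and its convergence bound follows from one descent inequality per round. As in [2], boundedness of the factors is assumed, and stationarity is measured in the factors. The analysis does not cover partial participation or changing ranks, and it does not explain the empirical benefit of larger clients.

## Appendix A: Convergence Analysis

### A.1 Notation and Definitions

**The Core.** Let $r_\ell=\min_p r(p,\ell)$. Let $\pi$ be the orthogonal projection that zeroes the columns of $U^\ell$ and $V^\ell$ beyond the first $r_\ell$, and leaves the unfactorized layers alone. Call its range $\mathcal C$. The core of round $t$ is
$$z_t=\pi h_{p,0},$$
which does not depend on $p$. We define $z_T$ from $w_T$ in the same way.

The Eckart–Young theorem [13] says that a rank-$r$ truncated SVD is a nearest matrix of rank at most $r$ in the Frobenius norm. Applied layer by layer, it gives
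$$\|w_t-w(z_t)\|\le\|w_t-w(x)\|\qquad\text{for all }x\in\mathcal C.\tag{1}$$

**The Product Map.** Expanding $(U+X)(V+Y)^\top=UV^\top+(XV^\top+UY^\top)+XY^\top$ in each factorized layer gives
$$w(h+d)=w(h)+J_hd+Q(d),\qquad\|Q(d)\|\le\tfrac12\|d\|^2.\tag{2}$$
Here $J_h$ is the derivative of $w$ at $h$, and $Q(d)$ collects the terms $XY^\top$. In $XV^\top+UY^\top$, the $k$th columns of $X$ and $Y$ multiply only the $k$th columns of $V$ and $U$. Hence
$$J_x=J_x\pi\quad\text{and}\quad\nabla g(x)=J_x^\top\nabla f(w(x))\in\mathcal C\qquad\text{for all }x\in\mathcal C.\tag{3}$$

### A.2 Assumptions

These are Assumptions 3–5 of [2], without the variance bound.

**Assumption 1.** Each $\nabla f_p$ is $L_{\nabla f}$-Lipschitz. The function $f$ is $L_f$-Lipschitz, and $f\ge f_{\rm low}$. For all $p$ and $w$, we have $\mathbb E_\zeta\nabla F_p(w;\zeta)=\nabla f_p(w)$ and $\mathbb E_\zeta\|\nabla F_p(w;\zeta)\|^2\le\kappa_f$.

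**Assumption 2.** Every local model $h_{p,j}$ lies in
$$\mathcal B=\{h:\ \|U^\ell\|,\|V^\ell\|\le\kappa_{UV}\text{ for all }\ell>\rho\}.$$

**Assumption 3.** In each round and each factorized layer, $\bar S=\operatorname{avg}_pS_p$ satisfies
$$\mathbb E\|\bar S^2-\Sigma\|^2\le\kappa_{\sigma_1},\qquad\mathbb E\|\bar S-S_p\|^2\le\kappa_{\sigma_2}\quad\text{for all }p.$$

As in [2], $L_{\nabla g}$ is a Lipschitz constant for every $\nabla g_p$, and $\kappa_g$ bounds the second moments of their stochastic gradients. We need these bounds only on $\mathcal B$. This set is convex and $\pi\mathcal B\subseteq\mathcal B$, so it contains all averages and projections of local models.

Such constants exist. On $\mathcal B$ we have $\|J_h-J_{h'}\|_{\rm op}\le\|h-h'\|$ and $\|J_h\|_{\rm op}^2\le c$, where $c=\max\{1,2\kappa_{UV}^2\}$, or $c=2\kappa_{UV}^2$ if $\rho=0$. By the chain rule, one may take
$$L_{\nabla g}=cL_{\nabla f}+\sqrt{\kappa_f},\qquad\kappa_g=c\,\kappa_f.\tag{4}$$

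We abbreviate
$$\Delta=f(w_0)-f_{\rm low},\qquad\beta=E\eta,\qquad\delta=K\kappa_{\sigma_2}+\beta^2\kappa_g.$$

### A.3 Convergence Proofs

Every error in round $t$ is controlled by the distance of the clients from the core,
$$D_t=\max_{0\le j\le E}\ \mathbb E\operatorname{avg}_p\|h_{p,j}-z_t\|^2.$$

**Lemma 1.** *Under Assumptions 1–3, $D_t\le9\delta$.*

*Proof.* Fix a factorized layer, and let $q$ be a client of smallest rank in it. This layer contributes
$$2\|S_p-S_q\|^2\le4\|S_p-\bar S\|^2+4\|\bar S-S_q\|^2$$
to $\|h_{p,0}-z_t\|^2$. The unfactorized layers contribute nothing, so $\mathbb E\|h_{p,0}-z_t\|^2\le8K\kappa_{\sigma_2}$. Each local step has root mean square length at most $\eta\sqrt{\kappa_g}$. The triangle and Cauchy–Schwarz inequalities give
$$\sqrt{D_t}\le\sqrt{8K\kappa_{\sigma_2}}+\beta\sqrt{\kappa_g}\le3\sqrt\delta.\qquad\square$$

The next lemma covers a complete round, including aggregation and the next truncation. It holds for every outcome of the samples.

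**Lemma 2.** *Under Assumptions 1 and 2, with $R=\operatorname{avg}_p\|h_{p,E}-z_t\|^2$,*
$$g(z_{t+1})\le g(z_t)-\eta\sum_{j=0}^{E-1}\big\langle\nabla g(z_t),\operatorname{avg}_pG_{p,j}\big\rangle+\big(L_f+\tfrac12L_{\nabla g}\big)R.$$

*Proof.* Let
$$x=\pi\operatorname{avg}_ph_{p,E}=z_t-\eta\,\pi\sum_{j=0}^{E-1}\operatorname{avg}_pG_{p,j}.$$
The vector $\operatorname{avg}_p(h_{p,E}-x)$ is orthogonal to $\mathcal C$. Therefore
$$R=\operatorname{avg}_p\|h_{p,E}-x\|^2+\|x-z_t\|^2,$$
and by (3), $J_x$ sends this vector to zero. Averaging the expansion (2) at $x$ thus leaves only the remainder:
$$w_{t+1}-w(x)=\operatorname{avg}_pQ(h_{p,E}-x).\tag{5}$$
So $w(x)$ is within $R/2$ of $w_{t+1}$. By (1), so is $w(z_{t+1})$. The two are within $R$ of each other, and hence
$$g(z_{t+1})\le g(x)+L_fR\le g(z_t)+\langle\nabla g(z_t),x-z_t\rangle+\tfrac12L_{\nabla g}R+L_fR.$$
Since $\nabla g(z_t)\in\mathcal C$ by (3), the projection $\pi$ can be dropped from the inner product. $\square$

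The main result follows by summing over the rounds.

**Theorem 2.** *Under Assumptions 1–3, for every $\eta>0$,*
$$\mathcal G\le\frac{2(\Delta+L_{\nabla f}K\kappa_{\sigma_1})}{T\beta}+\Big(18L_{\nabla g}^2+\frac{6L_{\nabla g}+18L_f}{\beta}\Big)\delta.$$

*Proof.* **One round.** Fix $t$ and $j<E$, and put
$$a=\nabla g(z_t),\qquad b=\nabla g(\hat h_{tE+j}),\qquad v=\operatorname{avg}_p\nabla g_p(h_{p,j}).$$
Any three vectors satisfy
$$\langle a,v\rangle\ge\tfrac34\|b\|^2-\tfrac32\big(\|a-b\|^2+\|v-b\|^2\big),$$
because the left side minus the right side is $\|a+v-\frac32b\|^2+\frac12\|a-v\|^2$. By smoothness and Jensen's inequality, the sum in parentheses is at most
$$L_{\nabla g}^2\big(\|z_t-\hat h_{tE+j}\|^2+\operatorname{avg}_p\|h_{p,j}-\hat h_{tE+j}\|^2\big)=L_{\nabla g}^2\operatorname{avg}_p\|h_{p,j}-z_t\|^2.$$
Given the samples drawn before step $j$, the vector $a$ is fixed and $\operatorname{avg}_pG_{p,j}$ has mean $v$. Taking expectations in Lemma 2 therefore gives
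$$\frac{3\eta}4\sum_{j=0}^{E-1}\mathbb E\|\nabla g(\hat h_{tE+j})\|^2\le\mathbb Eg(z_t)-\mathbb Eg(z_{t+1})+\Big(\tfrac32\beta L_{\nabla g}^2+\tfrac12L_{\nabla g}+L_f\Big)D_t.\tag{6}$$

**The initial value.** Let $e=w(\hat h_0)-w_0$. Its nonzero layers have the form $A(\bar S^2-\Sigma)B^\top$, so $\|e\|^2\le K\kappa_{\sigma_1}$. Smoothness of $f$ gives
$$g(\hat h_0)=f(w_0+e)\le f(w_0)+\langle\nabla f(w_0),e\rangle+\tfrac12L_{\nabla f}\|e\|^2,$$
$$f_{\rm low}\le f(w_0-2e)\le f(w_0)-2\langle\nabla f(w_0),e\rangle+2L_{\nabla f}\|e\|^2.$$
Adding half of the second line to the first cancels the inner product. Also $\pi\hat h_0=z_0$, so (2) and (3) give $\|w(\hat h_0)-w(z_0)\|\le\frac12\|\hat h_0-z_0\|^2\le\frac12D_0$. Together these yield
$$g(z_0)-f_{\rm low}\le\tfrac32\big(\Delta+L_{\nabla f}K\kappa_{\sigma_1}\big)+\tfrac12L_fD_0.\tag{7}$$

**Summation.** Sum (6) over $t$, and use $g(z_T)\ge f_{\rm low}$, (7) and Lemma 1:
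$$\tfrac34T\beta\,\mathcal G\le\tfrac32\big(\Delta+L_{\nabla f}K\kappa_{\sigma_1}\big)+\Big(\tfrac32\beta L_{\nabla g}^2+\tfrac12L_{\nabla g}+\tfrac32L_f\Big)\,9T\delta.$$
Dividing by $\frac34T\beta$ finishes the proof. $\square$

Theorem 1 follows on substituting $\beta=E\eta$ and $\delta=K\kappa_{\sigma_2}+\beta^2\kappa_g$, with $\kappa_\sigma=\max\{\kappa_{\sigma_1},\kappa_{\sigma_2}\}$.

## Appendix B: Additional Results

Theorems 1 and 2 do not depend on this appendix.

### B.1 The Explicit Constants of Yao et al.

Theorem 3 of [2] counts local steps, so its $T$ is our $TE$. With $M_g\ge0$ denoting its variance bound, it asserts that
$$\mathcal G\le\frac{2\Delta}{T\beta}+\frac{2L_fK\kappa_{\sigma_1}}\beta+\frac{\eta L_{\nabla g}M_g}P+\Big(6L_{\nabla g}^2+\frac{12L_f\kappa_{UV}^2}\beta\Big)\delta.\tag{8}$$
The terms containing $L_f$ are those produced by the invalid step described in Section 1. The inequality is true once the Lipschitz constant of $f$ is chosen large enough.

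**Corollary 1.** *Under Assumptions 1–3, inequality (8) holds for every $\eta>0$ with $L_f$ replaced by*
$$\Lambda=\max\big\{L_f,\ L_{\nabla f},\ (L_{\nabla g}+2L_f)/\kappa_{UV}^2\big\}.$$

*Proof.* If $\beta L_{\nabla g}>\frac12$, then $\mathcal G\le\kappa_g\le6L_{\nabla g}^2\delta$, where the first step is Jensen's inequality. Otherwise $12L_{\nabla g}^2\le6L_{\nabla g}/\beta$. The coefficient of $\delta$ in Theorem 2 is then at most
$$6L_{\nabla g}^2+\frac{12L_{\nabla g}+18L_f}\beta\le6L_{\nabla g}^2+\frac{12\Lambda\kappa_{UV}^2}\beta.$$
For the $\kappa_{\sigma_1}$ term, use $L_{\nabla f}/T\le\Lambda$. $\square$

**A Counterexample without the Correction.** Take $P=T=E=1$ and $\eta=1$, with exact gradients. The network is one $2\times2$ layer, factorized at rank one. For small $\varepsilon>0$, let
$$w_0=\operatorname{diag}(2\varepsilon,\varepsilon),\qquad f(W)=\varphi(\operatorname{tr}W-3\varepsilon),$$
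where $\varphi(0)=0$ and $\varphi'(s)$ is $s$ clipped to $[-\varepsilon,\varepsilon]$. We may take
$$\Delta=\kappa_{\sigma_2}=0,\quad\kappa_{\sigma_1}=\varepsilon^2,\quad L_f=\sqrt2\,\varepsilon,\quad L_{\nabla f}=2,\quad\kappa_f=2\varepsilon^2,\quad M_g=\varepsilon^4.$$
The client starts at $U=V=(\sqrt{2\varepsilon},0)^\top$, where $\nabla g=-\varepsilon(V,U)$. Hence $\mathcal G=4\varepsilon^3$.

The single step multiplies both factors by $1+\varepsilon$, so $\kappa_{UV}^2=3\varepsilon$ is valid. Then (4) gives $L_{\nabla g}=\mathcal O(\varepsilon)$ and $\kappa_g=\mathcal O(\varepsilon^3)$, and in particular $\eta\le1/L_{\nabla g}$. The right side of (8) is $2\sqrt2\,\varepsilon^3+\mathcal O(\varepsilon^5)$, which is less than $\mathcal G$ for small $\varepsilon$.

### B.2 Removing the Error Floor

Identity (5) also bounds the columns outside the core. This can replace Assumption 3, at the price of constants that depend on $P$.

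**Proposition 1.** *Fix $P$ and $w_0$, and let Assumptions 1 and 2 hold with constants independent of $T$. If $E\eta=T^{-1/2}$, then $\mathcal G=\mathcal O(T^{-1/2})$.*

*Proof.* Let $\|\cdot\|_*$ be the nuclear norm, which satisfies $\|XY^\top\|_*\le\frac12(\|X\|^2+\|Y\|^2)$. Mirsky's theorem [14] says that $\sum_{i>r}\sigma_i(W)\le\|W-Z\|_*$ whenever $\operatorname{rank}Z\le r$. Applying both facts to (5) gives
$$2\sum_{\ell>\rho}\sum_{i>r_\ell}\sigma_i(W_{t+1}^\ell)\le R.$$
Let $s_t^2=\mathbb E\operatorname{avg}_p\|h_{p,0}-z_t\|^2$ in round $t$. In round $t+1$, layer $\ell$ contributes at most $2\sum_{i>r_\ell}\sigma_i(W_{t+1}^\ell)$ to $\|h_{p,0}-z_{t+1}\|^2$. For at least one client it contributes nothing. Hence $s_{t+1}^2\le(1-\frac1P)D_t$.

As in Lemma 1, $\sqrt{D_t}\le s_t+\beta\sqrt{\kappa_g}$. By induction,
$$\sqrt{D_t}\le\big(1-\tfrac1{2P}\big)^ts_0+2P\beta\sqrt{\kappa_g}.$$
Since $T\beta^2=1$, it follows that $\sum_{t<T}D_t\le4Ps_0^2+8P^2\kappa_g$. Inequality (6) does not use Assumption 3, and summing it gives $\frac34\sqrt T\,\mathcal G\le g(z_0)-f_{\rm low}+\mathcal O(1)$. $\square$

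The floor disappears because the columns outside the core become small. Proposition 1 is therefore a stationarity guarantee at the smallest client rank.
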